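# A short proof of an $O(nq^2\log q)$ bound for the lexicographic α-robust 1-median problem on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalaï, Aloulou, Vallin and Vanderpooten showed that all lexicographic α-robust 1-medians of a tree with $n$ nodes and $q$ scenarios of node weights can be found in $O(nq^3)$ time. We give a shorter proof, which follows each scenario separately and uses only sorting and counting. It improves the bound to $O(nq^2\log q)$, for costs and for regrets. On a general network with $m$ edges, the same argument gives $O(mnq^2\log q)$ time, after an $O(mn\log n)$ preprocessing that does not depend on the scenarios.

**Keywords.** Robustness, 1-median location problem, scenarios, complexity.

**Mathematics Subject Classification.** 90B50, 90B80.

## 1. Introduction

When the demands of a location problem are described by $q$ scenarios, each site has $q$ costs, and the minmax criterion looks only at the largest. Lexicographic α-robustness, introduced by Kalaï, Aloulou, Vallin and Vanderpooten [4], looks at all of them. A site is accepted if, for every $k$, its $k$th largest cost is within α of the best value that any site achieves for that $k$. The main theorem of [4] states that, for the 1-median problem on a tree with $n$ nodes and uncertain node weights, the set of accepted sites can be computed in $O(nq^3)$ time.

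The proof in [4] proceeds rank by rank. It constructs the $k$th largest cost as a function of the site, and intersects a sublevel set of this function with the sites that have survived so far. We proceed scenario by scenario, and look for the sites to reject. Along an edge, a scenario changes rank only $O(q)$ times. Between two changes it imposes one linear inequality, and so rejects one interval. It then suffices to delete $O(q^2)$ intervals from each edge, which takes one sort. The total time is $O(nq^2\log q)$.

Section 2 recalls the problem and the earlier work, and Section 3 expresses robustness in terms of ranks. The proof for trees is in Section 4. Section 5 carries it over to general networks, and Section 6 concludes.

## 2. Literature review

Let $G=(V,E)$ be a connected network with $n\ge2$ nodes and $m$ edges of known positive lengths. A *point* of $G$ is a node or a point on an edge, and $d$ is the shortest-path distance. Each scenario $s\in\{1,\dots,q\}$ assigns a weight $w_z^s$ to each node $z$. The cost of a point $x$ under $s$ is

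$$C^s(x)=\sum_{z\in V}w_z^s\,d(x,z), \tag{2.1}$$

and its regret is this cost minus the minimum cost over $G$ under $s$. We assume $q\ge2$, since a single scenario can be listed twice. Running times count arithmetic operations and comparisons.

Kouvelis and Yu [8] solved the minmax problem on a tree, using the fact that costs are affine on each edge. Averbakh and Berman [1] recovered this property on general networks by subdividing the edges. Both reductions are used in [4], and we prove them again below. The robustness criterion itself is studied further in [5].

The only earlier proof of the $O(nq^3)$ bound that we know is the original one [4, Thm. 4.1]. It has three stages:

1. The $k$th largest costs on an edge are computed by the topological sweep of Edelsbrunner and Guibas [3], with its extension to degenerate arrangements [10].
2. A sublevel set of each of these functions is assembled as a union of intervals.
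3. The $q$ sublevel sets are intersected successively. This is done by a dedicated procedure with a case analysis on parities, whose running time rests on a bound for the number of components of each partial intersection [4, Appendices I and II].

From that proof we retain two observations: the $q$ ordered costs consist of $O(q^2)$ affine pieces in all, and their minima occur at ends of pieces. Our tools are classical. Cutting edges where two functions exchange order is the basic device of ordered median location [6, 9]. Counting the lines above a point that moves along a given line is a standard idea for line arrangements (see [2] for background), and handling a union of intervals by sorting their ends is folklore (see [7]). Our contribution is to show that one such counting step, applied twice, replaces all three stages.

## 3. Robust solutions and ranks

From now on, $C^s$ may denote either the cost or the regret. Let $\hat C^k(x)$ be the $k$th largest of $C^1(x),\dots,C^q(x)$, and put

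$$b_k=\min_{x\in G}\hat C^k(x).$$

The minimum exists because $\hat C^k$ is continuous and $G$ is compact.

**Definition 3.1** ([4, Eq. (3.4)]). For $\alpha\ge0$, the set of *lexicographic α-robust* points is

$$A(\alpha)=\{x\in G:\ \hat C^k(x)\le b_k+\alpha\ \text{ for } k=1,\dots,q\}.$$

**Definition 3.2.** Scenario $t$ *precedes* scenario $s$ at $x$ if $C^t(x)>C^s(x)$, or if $C^t(x)=C^s(x)$ and $t<s$. The *rank* of $s$ at $x$ is one plus the number of scenarios that precede it.

Thus the ranks list the scenarios by non-increasing cost, with ties broken by index. In other words:

**Property 3.1.** *At every point $x$, and for every $k\in\{1,\dots,q\}$, exactly one scenario $s$ has rank $k$, and $C^s(x)=\hat C^k(x)$.*

## 4. Lexicographic α-robust 1-median problem on a tree

### 4.1. Preliminaries

By a *segment* we mean a closed subinterval of an edge on which every $C^s$ is a known affine function.

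On a tree, the edges themselves are segments. To see this, choose a root. Let $W^s$ be the total weight under $s$, and $W_v^s$ the weight of the subtree rooted at $v$. Suppose that $x$ moves a distance $y$ from a node $u$ towards its child $v$. Its distance to the nodes of that subtree decreases by $y$, and its distance to all other nodes increases by $y$. Hence

$$C^s(x)=C^s(u)+(W^s-2W_v^s)\,y. \tag{4.1}$$

We compute the $W_v^s$ from the leaves up, the cost of the root by (2.1), and then the expressions (4.1) from the root down. For regrets, we subtract the minimum cost, which is attained at a node by (4.1). All this takes $O(nq)$ time.

Our only other tool is the following lemma. Here and below, an interval may be a single point, and each of its ends may be open or closed.

**Lemma 4.1.** *Given $N$ subintervals of a segment $I$, we can partition $I$, in $O(N\log N)$ time, into $O(N)$ intervals on each of which the number of given intervals covering a point is constant and known.*

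*Proof.* Discard the empty intervals, and sort the ends of the others together with those of $I$. The distinct ends and the open gaps between them partition $I$. Each given interval is a run of consecutive parts. Add $+1$ at the first part of the run, and $-1$ at the part just after the run, if there is one. The running sums from left to right are the required numbers. □

### 4.2. Determination of the robust points

Suppose that the network is given as a union of $L$ segments.

**Algorithm.**

1. For each segment $I$ and each scenario $s$, partition $I$ into intervals $J$ on which $s$ has a constant rank $k$. Call each triple $(J,s,k)$ a *piece* of $I$.
2. For each $k$, compute $b_k$ as the least value of $C^s$ at an end of $J$, over the pieces $(J,s,k)$ of rank $k$ of all segments.
3. From each segment, delete the set $\{x\in J:\ C^s(x)>b_k+\alpha\}$ for each of its pieces $(J,s,k)$. Return what remains.

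**Lemma 4.2.** *The algorithm returns $A(\alpha)$, as a list of disjoint intervals on each segment, in $O(Lq^2\log q)$ time.*

*Proof.* *Step 1.* Fix $I$ and $s$. For $t\ne s$, the points of $I$ where $t$ precedes $s$ are the solutions of one linear inequality, namely $C^t\ge C^s$ if $t<s$, and $C^t>C^s$ if $t>s$. They therefore form an interval, possibly empty. The rank of $s$ at $x$ is one plus the number of these $q-1$ intervals that cover $x$. So Lemma 4.1 gives $O(q)$ pieces for $s$ in $O(q\log q)$ time, and each segment has $O(q^2)$ pieces in all. By Property 3.1:

$(*)$ *For each $k$, the pieces $(J,s,k)$ of $I$ partition $I$, and $\hat C^k=C^s$ on $J$.*

*Step 2.* By $(*)$, $b_k$ is the least of the numbers $\inf_J C^s$ over the pieces of rank $k$. Since $C^s$ is affine, this infimum is its value at an end of $J$, whether or not that end belongs to $J$. One pass through the pieces thus gives every $b_k$.

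*Step 3.* By $(*)$ again, a point $x\in I$ satisfies $\hat C^k(x)>b_k+\alpha$ for some $k$ exactly when it lies in one of the deleted sets. Each of these $O(q^2)$ sets is an interval, found by solving one linear inequality. We apply Lemma 4.1 to them and keep the parts covered zero times. This gives $A(\alpha)\cap I$ in $O(q^2\log q)$ time. □

**Theorem 4.1.** *On a tree with $n$ nodes and $q$ scenarios of node weights, the set of lexicographic α-robust 1-medians, for costs or for regrets, can be computed in $O(nq^2\log q)$ time, and in particular in $O(nq^3)$ time.*

*Proof.* Compute the expressions (4.1) in $O(nq)$ time, and apply Lemma 4.2 with $L=n-1$. □

The proof makes no general position assumption: parallel, concurrent and identical cost lines are all covered by Definition 3.2. It does not use the signs of the weights either.

### 4.3. Example

Take a single edge $(v_1,v_2)$ of length 6, and let $y$ be the distance from $v_1$. The weight scenarios $(1,0)$ and $(0,1)$ give $C^1=y$ and $C^2=6-y$. Table 1 lists the pieces, after merging adjacent ones with the same scenario and rank. Step 2 gives $b_1=3$ and $b_2=0$.

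Table 1. *Pieces and deleted intervals for $\alpha=2$.*

| $J$ | $s$ | $k$ | $\inf_J C^s$ | Deleted interval |
|---|---|---|---|---|
| $[0,3)$ | 1 | 2 | 0 | $(2,3)$ |
| $[3,6]$ | 1 | 1 | 3 | $(5,6]$ |
| $[0,3)$ | 2 | 1 | 3 | $[0,1)$ |
| $[3,6]$ | 2 | 2 | 0 | $[3,4)$ |

What remains is $A(2)=[1,2]\cup[4,5]$.

## 5. Lexicographic α-robust 1-median problem on general graphs

Lemma 4.2 does not require a tree, so we only have to cut the edges into segments, as in [1, 4]. Let $(u,v)$ be an edge of length $c$, and let $x$ be its point at position $y\in[0,c]$ from $u$. For every node $z$,

$$\begin{aligned}d(x,z)&=\min\{d(u,z)+y,\ d(v,z)+c-y\}\\&=d(u,z)+y-2\max\{0,\ y-y_z\},\end{aligned} \tag{5.1}$$

where $y_z=\frac12\big(c+d(v,z)-d(u,z)\big)$. The triangle inequality gives $y_z\in[0,c]$.

The *preprocessing* consists in computing the distances between nodes and sorting the points $y_z$ on each edge. It does not depend on the scenarios or on α. With $n$ runs of Dijkstra's algorithm and $m$ sorts, it takes $O(mn\log n)$ time.

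**Theorem 5.1.** *On a network with $n$ nodes, $m$ edges and $q$ scenarios of node weights, the set of lexicographic α-robust 1-medians, for costs or for regrets, can be computed in $O(mnq^2\log q)$ time after the preprocessing.*

*Proof.* The points $y_z$ cut an edge into at most $n+1$ intervals, on each of which all costs are affine by (5.1). To find their expressions, start from $C^s(u)+W^sy$ and scan the edge from $u$ to $v$, subtracting $2w_z^s(y-y_z)$ on passing $y_z$. This takes $O(nq)$ time per edge. For regrets, subtract the minimum cost, which is attained at an end of one of the intervals. Now apply Lemma 4.2 with $L\le m(n+1)$. □

The $O(mnq^3)$ bound of [4, Thm. 5.1] is also obtained by counting only the work done once the edges are subdivided, and Theorem 5.1 improves it under that same convention. With the preprocessing included, our bound is $O(mn\log n+mnq^2\log q)$.

## 6. Conclusions and perspectives

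The robust set can be found by counting intervals twice: first to obtain the rank of each scenario, and then to find the points that no scenario rejects. This proves the theorem of [4] without a topological sweep or successive intersections, and saves a factor of order $q/\log q$.

Lemma 4.2 applies to any location problem whose scenario costs are piecewise affine along the edges, once the segments are known. Its proof is unchanged if each rank $k$ has its own tolerance $\alpha_k$, a variant suggested in [4]. We do not claim that our bounds are optimal. With non-negative weights, costs are convex along the paths of a tree, and it would be interesting to know how much time this property can save.

## References

[1] I. Averbakh and O. Berman, Minmax regret median location on a network under uncertainty. *INFORMS J. Comput.* **12** (2000) 104–110.

[2] H. Edelsbrunner, *Algorithms in Combinatorial Geometry.* Springer (1987).

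[3] H. Edelsbrunner and L.J. Guibas, Topologically sweeping an arrangement. *J. Comput. Syst. Sci.* **38** (1989) 165–194. Corrigendum in **42** (1991) 249–251.

[4] R. Kalaï, M.A. Aloulou, Ph. Vallin and D. Vanderpooten, Lexicographic α-robustness: an application to the 1-median problem. *RAIRO-Oper. Res.* **44** (2010) 119–138.

[5] R. Kalaï, C. Lamboray and D. Vanderpooten, Lexicographic α-robustness: an alternative to min–max criteria. *Eur. J. Oper. Res.* **220** (2012) 722–728.

[6] J. Kalcsics, S. Nickel, J. Puerto and A. Tamir, Algorithmic results for ordered median problems. *Oper. Res. Lett.* **30** (2002) 149–158.

[7] V. Klee, Can the measure of $\bigcup_1^n[a_i,b_i]$ be computed in less than $O(n\log n)$ steps? *Amer. Math. Monthly* **84** (1977) 284–285.

[8] P. Kouvelis and G. Yu, *Robust Discrete Optimization and its Applications.* Kluwer Academic Publishers (1997).

[9] S. Nickel and J. Puerto, A unified approach to network location problems. *Networks* **34** (1999) 283–290.

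[10] E. Rafalin, D. Souvaine and I. Streinu, Topological sweep in degenerate cases, in *Proc. ALENEX 2002*, Lect. Notes Comput. Sci. **2409**, Springer (2002).
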